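\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\lbp}{\textsc{lbp}}
\newcommand{\tO}{\widetilde O}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\asinh}{asinh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Random Mixtures as Stable Belief Propagation Fixed Points:\\
Binary Pairwise Models Have Capacity of Order $\sqrt{N\log N}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Furtlehner, Lasgouttes and Auger proposed to encode a mixture of $C$ product
measures on $N$ binary variables in a pairwise Markov random field, with one
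fixed point of loopy belief propagation (\lbp) per component. We determine, up
to constant factors, how many components can be encoded exactly in their random
ensemble, where the log-odds are independent and uniform on a fixed symmetric
interval. Counting parameters and the analogy with the Hopfield model both
suggest order $N$. We prove that the answer is of order $\sqrt{N\log N}$, for
models without auxiliary variables and fixed points that are stable under
parallel undamped updates. The upper bound holds for every graph and for
couplings of any size. The lower bound is attained on the complete graph, by a
model in which \lbp, started from a typical sample of a component, converges
geometrically to its exact marginals. The obstruction is the symmetry of the
couplings, which only the nonlinear reaction terms of \lbp\ can compensate.
Beyond the capacity, up to a small constant load $C/N$, and for couplings of
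bounded operator norm, the optimal mean square error on the log-odds is of
order $C/N$. An explicit Hebb rule attains this order.
\end{abstract}

\section{Introduction}

A large system observed over a long period, such as a road network, often
alternates between a number of regimes. A prediction made in real time has to
recognize the current regime and to return the probability of each variable in
that regime. The simplest description of such data is a mixture of product
forms,
\begin{equation}\label{eq:mixture}
\P_{\mathrm{ref}}(s)=\frac1C\sum_{c=1}^C p^c(s),\qquad
p^c(s)=\prod_{i=1}^N p_i^c(s_i),\qquad s\in\{-1,1\}^N .
\end{equation}
Loopy belief propagation~\cite{Pearl} is a fast procedure for approximating
marginals, and its fixed points are the stationary points of the Bethe free
energy~\cite{YFW}. Their multiplicity is usually seen as a defect. Furtlehner,
Lasgouttes and Auger~\cite{FLA} proposed to use it: a single pairwise model
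should carry one fixed point for each component of~\eqref{eq:mixture}. The
result is an associative memory whose contents are probabilities rather than
configurations.

Two questions decide how far this idea can go:
\begin{itemize}
\item \emph{capacity}: how many components can be stable fixed points of one
model, when the graph, the couplings and the fields are all free?
\item \emph{accuracy}: when there are more components than this, how small can
the error on the beliefs be made?
\end{itemize}
In~\cite{FLA}, a family of models with few parameters is optimized numerically
and related to the Hopfield model at extensive load~\cite{AGS}. The error stays
positive when the probabilities are continuously distributed, and it is left
open what a better model could achieve. A single set of marginals can always be
made a fixed point~\cite{Wai}, although not always a stable
one~\cite{PAM,HG}. Stability criteria are given in~\cite{WF,MLF}, and
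procedures for fitting a model to data with several states
in~\cite{BRZZ,NB,DR}. To our knowledge, neither question has been answered,
even at the level of the exponent of $N$.

We answer both for the random ensemble of~\cite{FLA}, with the components known
to the learner and no auxiliary variables. A pairwise model has about $N^2/2$
parameters and each component imposes $N$ equations, so one might expect a
capacity close to $N/2$. We show that, for stability under parallel undamped
updates, it is of order $\sqrt{N\log N}$ (Theorem~\ref{thm:capacity}). For
larger $C\le N$ and couplings of bounded operator norm, the mean square error on
the log-odds is at least of order $C/N$, and this order is attained when $C/N$
is small (Theorem~\ref{thm:error}). In particular, no optimization within that
class removes the error at extensive load.

Section~\ref{sec:lbp} writes the fixed point equations in terms of the beliefs.
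Section~\ref{sec:mixture} states the results and describes the obstruction
behind them. The impossibility results are proved in Section~\ref{sec:limits}.
Section~\ref{sec:hebb} analyzes decoding for models close to a Hebb rule, and
Section~\ref{sec:exact} corrects this rule so that the encoding becomes exact.
Section~\ref{sec:comparison} discusses related approaches and open questions.

\section{LBP with prescribed beliefs}\label{sec:lbp}

\subsection{The algorithm}

A \emph{model} is a pair $(J,h)$, where $h\in\R^N$ and $J$ is a real symmetric
matrix with zero diagonal. It defines the measure proportional to
$\exp(\sum_{i<j}J_{ij}s_is_j+\sum_ih_is_i)$, with one factor, or edge, for each
pair such that $J_{ij}\neq0$. We always write $t=\tanh J$, entry by entry.
Messages $u_{j\to i}$ are carried by oriented edges and updated in parallel:
\begin{equation}\label{eq:update}
\mathcal B(u)_{j\to i}=\atanh\bigl(t_{ij}\tanh(\vartheta_j(u)-u_{i\to j})\bigr),
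\qquad \vartheta_j(u)=h_j+\sum_k u_{k\to j}.
\end{equation}
The beliefs are $b_i(s_i)\propto e^{\vartheta_is_i}$, and $\vartheta$ is called
the vector of \emph{local fields}. A fixed point is \emph{stable} if the
Jacobian of $\mathcal B$ at that point has spectral radius at most $1$. For the
fixed points that we construct, this radius is bounded away from $1$.

\subsection{Eliminating the messages}

The following elimination is classical; see~\cite{WT,RT} for equivalent
formulas. At a fixed point, consider an edge $ij$ with coupling $J$, and put
$\hat x=\tanh(\vartheta_i-u_{j\to i})$ and
$\hat y=\tanh(\vartheta_j-u_{i\to j})$. The magnetizations
$x=\tanh\vartheta_i$ and $y=\tanh\vartheta_j$ satisfy
\begin{equation}\label{eq:cavity}
x=\frac{\hat x+t\hat y}{1+t\hat x\hat y},\qquad
y=\frac{\hat y+t\hat x}{1+t\hat x\hat y}.
\end{equation}
This is the mean parametrization of an exponential family on two spins, hence a
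bijection of $(-1,1)^2$. Define $U(J;x,y)=\atanh(t\hat y)$. Then $\vartheta$ is
the vector of local fields of a fixed point if and only if
\begin{equation}\label{eq:fixed}
\vartheta=h+\Phi(\tanh\vartheta),\qquad
\Phi(x)_i=\sum_jU(J_{ij};x_i,x_j),
\end{equation}
and the messages are the terms of this sum.

Let
\[
\Delta=\bigl((1+t^2)y-2tx\bigr)^2+(1-t^2)^2(1-y^2).
\]
This expression is symmetric in $x$ and $y$, and~\eqref{eq:cavity} gives
$\sqrt\Delta=(1-t^2)(1-t\hat x\hat y)/(1+t\hat x\hat y)\ge(1-|t|)^2$. We have
\[
U=\atanh\frac{2t(y-tx)}{1-t^2+\sqrt\Delta}
 =\frac12\atanh x+\frac12\asinh\frac{y\sinh2J-x\cosh2J}{\sqrt{1-x^2}} .
\]
The first form follows from $y-tx=(1-t^2)\hat y/(1+t\hat x\hat y)$. The second
follows by substituting $\hat y=t^{-1}\tanh U$ and
$\hat x=\tanh(\atanh x-U)$ in the formula for $y$. By the first form, $U$ is
analytic on $\R\times[-1,1]^2$, and for bounded $J$
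\begin{equation}\label{eq:tap}
U=Jy-J^2x(1-y^2)+O(|J|^3).
\end{equation}
This expansion may be differentiated in $x$ and $y$. Its quadratic part is the
Onsager reaction term~\cite{TAP}. The second form gives
$\partial_yU=t/\sqrt\Delta$ and
\begin{equation}\label{eq:deriv}
\partial_JU=\frac{(1+t^2)y-2tx}{\sqrt\Delta}\in[-1,1],\qquad
\partial_x^2\partial_yU=\frac{4t^3Q(t,x,y)}{\Delta^{5/2}},
\end{equation}
where $Q=2((1+t^2)y-2tx)^2-(1-t^2)^2(1-y^2)$.

\subsection{Stability and the strength of the interaction}

Stability enters the upper bound on the capacity only through the next
estimate, a coarse form of the de Almeida--Thouless condition~\cite{AT}.

\begin{lem}\label{lem:budget}
If a model has a stable fixed point whose magnetizations lie in
$[-\bar m,\bar m]$, with $\bar m<1$, then
$\sum_{i<j}t_{ij}^2\le 32N/(1-\bar m^2)^2$.
\end{lem}

\begin{proof}
We express the Jacobian through the correlation coefficients of the pair
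beliefs, as in~\cite{WF}. For $k\ne i$, the derivative of
$\mathcal B(u)_{j\to i}$ in $u_{k\to j}$ is $t(1-\hat y^2)/(1-t^2\hat y^2)$.
Moreover $1-x^2=(1-\hat x^2)(1-t^2\hat y^2)/(1+t\hat x\hat y)^2$. After
multiplying each coordinate $u_{j\to i}$ by $\sqrt{1-x_i^2}$, the derivative
becomes
\[
\rho_{ij}=t\sqrt{\frac{(1-\hat x^2)(1-\hat y^2)}{(1-t^2\hat x^2)(1-t^2\hat y^2)}}
=\frac{t\sqrt{(1-x^2)(1-y^2)}\,(1+t\hat x\hat y)^2}{(1-t^2\hat x^2)(1-t^2\hat y^2)} .
\]
Since $1+t\hat x\hat y\ge1-|t\hat x|\ge(1-t^2\hat x^2)/2$, and likewise for
$\hat y$, we get $(1-\bar m^2)|t_{ij}|/4\le|\rho_{ij}|<1$.

The Jacobian is thus similar to $\mathcal J=P(FF^T-\mathrm{Id})$, where
$(Pz)_{j\to i}=\rho_{ij}z_{i\to j}$ and $F$ is the matrix with $N$ columns that
records the head of each oriented edge. The matrix $P$ is symmetric, with
eigenvalues $\pm\rho_e$ for each edge $e$. For real $\lambda$, the kernel of
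$\lambda\,\mathrm{Id}-\mathcal J$ is that of the symmetric matrix
$A(\lambda)=\lambda P^{-1}+\mathrm{Id}-FF^T$.

Let $n$ be the number of edges and $n(\tau)$ the number of those with
$|\rho_e|\ge\tau$, where $\tau>0$. The matrix $A(\tau)$ has at most
$n-n(\tau)+N$ negative eigenvalues, whereas $A(\lambda)$ has $n$ of them for
large $\lambda$. By continuity of the ordered eigenvalues, $\mathcal J$ has at
least $n(\tau)-N$ eigenvalues in $[\tau,\infty)$, counted with multiplicity.
The same holds for $(-\infty,-\tau]$. Letting $\tau\to0$ shows that at most
$2N$ eigenvalues are not real. Integrating against $2\tau\,d\tau$ on $(0,1)$
shows that the squares of the real ones sum to at least $2\sum_e\rho_e^2-2N$.
No non-backtracking closed walk has length two, so stability gives
\[
0=\tr\mathcal J^2\ge2\sum_e\rho_e^2-2N-2N .
\]
Hence $\sum_e\rho_e^2\le2N$.
\end{proof}

\section{Encoding a mixture of product forms}\label{sec:mixture}

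\subsection{Setting and results}

Fix any $h_{\max}>0$. As in~\cite{FLA}, let
$p_i^c(s_i)=(1+m_i^cs_i)/2$ with $m_i^c=\tanh\theta_i^c$, where the
$\theta_i^c$ are independent and uniform on $[-h_{\max},h_{\max}]$. We write
$(\theta,m)$ for a generic entry and set
\[
\bar m=\tanh h_{\max},\quad q=\E m^2,\quad \sigma^2=\E(m^2-q)^2,\quad
\nu=\E[\theta m],\quad \eta=C/N .
\]
A model \emph{encodes the mixture exactly} if, for every $c$, it has a stable
fixed point with $b_i=p_i^c$ for all $i$. The pair beliefs are not constrained.
``With high probability'' (w.h.p.) refers to the draw of the mixture as
$N\to\infty$.

\begin{thm}\label{thm:capacity}
There are $\kappa_1,K_1>0$ and $\lambda<1$, depending only on $h_{\max}$, such
that the following hold w.h.p.
\begin{enumerate}
\item[(i)] If $C\le\kappa_1\sqrt{N\log N}$, some model with $h=0$ encodes the
mixture exactly. Moreover, for each $c$, if $s$ is drawn from $p^c$, then with
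probability at least $1-2e^{-\sqrt N}$ the iteration started from
$u_{j\to i}=J_{ij}s_j$ converges to the fixed point of component $c$. After $n$
steps, the root mean square error on the local fields is $O(\lambda^n)$.
\item[(ii)] If $C\ge K_1\sqrt{N\log N}$, no model encodes the mixture exactly,
whatever its graph, couplings and fields.
\end{enumerate}
\end{thm}

Now assign to each component some fixed point, with local fields $\vartheta^c$
and beliefs $b^c$. Define
\[
D_2=\frac1{NC}\sum_{i,c}(\vartheta_i^c-\theta_i^c)^2,\qquad
\DKL=\frac1{NC}\sum_{i,c}\sum_{s=\pm1}b_i^c(s)\log\frac{b_i^c(s)}{p_i^c(s)} .
\]
The second quantity is the surrogate fitness minimized in~\cite{FLA}. Since
$(\log\cosh)''\le1$, we have $\DKL\le D_2/2$. Below, $\|\cdot\|$ is the operator
norm.

\begin{thm}\label{thm:error}
\begin{enumerate}
\item[(i)] For each $\Lambda$ there are $\kappa_2,K_2>0$, depending on $\Lambda$
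and $h_{\max}$, with the following property. If $K_2\sqrt{N\log N}\le C\le N$,
then w.h.p.\ every model with $\|J\|\le\Lambda$ and every assignment of fixed
points, stable or not, satisfy
\[
D_2\ge\kappa_2\,\eta,\qquad \DKL\ge\kappa_2\,\frac{\eta}{\log(e/\eta)} .
\]
\item[(ii)] There is $\eta_0>0$, depending on $h_{\max}$, such that for
$\sqrt N\le C\le\eta_0N$, w.h.p.\ the model
\begin{equation}\label{eq:hebb}
J_{ij}=\frac1{\nu N}\sum_{c}\theta_i^c\theta_j^c\quad(i\ne j),\qquad h=0,
\end{equation}
has $\|J\|=O(1)$ and has stable fixed points with $2\DKL\le D_2=O(\eta)$. They
are reached from samples as in Theorem~\ref{thm:capacity}(i).
\end{enumerate}
\end{thm}

\subsection{A symmetry obstruction}\label{sec:obstruction}

Let $M$, $\Theta$ and $Y$ be the $N\times C$ matrices with entries $m_i^c$,
$\theta_i^c$ and $(m_i^c)^2-q$. Subscripts denote rows and superscripts denote
columns. The entrywise product is $\circ$, the Euclidean norm is $|\cdot|$ and
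the Frobenius norm is $\|\cdot\|_F$. By~\eqref{eq:fixed}, all the components
are fixed points exactly when the \emph{residual} $\Res=\Res(J,h)$, with columns
\[
\Res^c=\theta^c-h-\Phi(m^c),
\]
vanishes. For an $N\times C$ matrix $Z$, put
\[
\Omega(Z)=M^TZ-Z^TM .
\]
Then $\Omega(SM)=0$ for every symmetric $S$. The term $Jy$ in~\eqref{eq:tap}
therefore drops out of the $\binom C2$ equations $\Omega(\Res)=0$. For the naive
mean field equations $\Theta=h\mathbf 1^T+JM$, this forces
$\Omega(\Theta)_{12}+\Omega(\Theta)_{23}+\Omega(\Theta)_{31}=0$, so almost
surely not even three components can be encoded. For \lbp, the nonlinear terms
must do the work.

The following heuristic explains the threshold. The matrix $\Omega(\Theta)$ has
Frobenius norm of order $C\sqrt N$. Cancelling it requires, at each site, a
correction in $\R^C$ of length about $C/\sqrt N$. The reaction term at site $i$
supplies a correction proportional to $\sum_jJ_{ij}^2Y_j$, and by
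Lemma~\ref{lem:budget} these weights have bounded total mass on average. The
convex hull of $N$ random vectors extends to a distance of order
$\sqrt{\log N}$ in a typical direction (compare~\cite{LPRT}). The two lengths
agree when $C$ is of order $\sqrt{N\log N}$.

\subsection{Probabilistic tools}

We write $A\lesssim B$ when $A\le KB$ for a constant $K$, and $\tO$ hides powers
of $\log N$. Constants may depend on $h_{\max}$, and $N$ is always large. We use
four standard inequalities.
\begin{enumerate}
\item[(P1)] If $X$ has $n$ i.i.d.\ rows in $\R^d$ with bounded subgaussian norm,
then $\|X^TX-\E X^TX\|\lesssim\sqrt{n(d+\tau)}+d+\tau$ with probability at least
$1-2e^{-\tau}$ \cite[Theorem 5.39 and Remark 5.40]{Ver}.
\item[(P2)] If $f\ge0$ is a convex $L$-Lipschitz function of independent vectors
of bounded length, then $|f-(\E f^2)^{1/2}|\lesssim L\sqrt\tau$ with probability
at least $1-2e^{-\tau}$ (Talagrand's inequality, \cite[Chapter 7]{BLM}).
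\item[(P3)] If a function $f$ of independent variables $x_i$ satisfies
$\sum_i(f-\inf_{x_i}f)^2\le L^2$ everywhere, then $\operatorname{Var}f\le L^2$
and $\P(f>\E f+L\sqrt{2\tau})\le e^{-\tau}$ \cite[Theorems 3.1 and 6.7]{BLM}.
\item[(P4)] Take a symmetric $N\times N$ matrix with rows of length at most $L$
and entries of modulus at most $L_*$, and give its entries independent random
signs, subject to symmetry. Its norm then exceeds $3L+\tau$ with probability at
most $Ne^{-\kappa\tau^2/L_*^2}$, where $\kappa>0$ is absolute
\cite[Corollary 3.12]{BvH}.
\end{enumerate}

\begin{lem}\label{lem:random}
If $\sqrt N\le C\le N$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] $\|X^TX-\E X^TX\|\lesssim\sqrt{NC}$ for $X=(M,\Theta)$ and, for every
$c$, for $X=\diag(1-(m_i^c)^2)^{1/2}\,\Theta$ and
$X=((m^a\circ m^c)_{a\ne c},Y)$. In particular
$\|M\|,\|\Theta\|,\|Y\|\lesssim\sqrt N$.
\item[(b)] For every set $I$ of rows,
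$\|\Theta_I\|^2\lesssim C+|I|\log(eN/|I|)$.
\item[(c)] For every $v\in\R^C$,
$\|Mv\|_4+\|Yv\|_4\lesssim(N^{1/4}+\sqrt C)|v|$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), use (P1) with $\tau=C$ and a union bound over $c$. For (b), take
$\tau=C+2|I|\log(eN/|I|)$ and a union bound over $I$. For a fixed unit vector
$v$, the norm $\|Mv\|_4$ is convex and $1$-Lipschitz in $M$, and
$\E\|Mv\|_4^4\lesssim N$. So (c) follows from (P2) with $\tau=3C$ and a
$\frac12$-net of the sphere with at most $5^C$ points. The same argument applies
to $Y$.
\end{proof}

\section{Limits of pairwise encoding}\label{sec:limits}

The model may depend on the mixture in an arbitrary way. We show that its
effect on $\Omega(\Res)$ can be described, up to a small error, with
$O(N\log N)$ bits. Each description succeeds with probability exponentially
small in $C^2$.

\subsection{The reaction terms cannot linearize a site}

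Let $V(J;x,y)=U(J;x,y)-ty$. For a small $\delta>0$ and $J\ne0$, define the
\emph{weight} and the rescaled reaction
\[
w(J)=\max(t^2,\delta),\qquad f_J(x,y)=\frac{w(J)}{t^2}\,V(J;x,y).
\]
By~\eqref{eq:tap} and~\eqref{eq:deriv}, $f_J$ is Lipschitz in $J$, uniformly in
$x,y$. For $|t|\le\frac12$ we have $|f_J|\lesssim w(J)$ and
$|\partial_x^2f_J|\lesssim|t|\,w(J)$. Given $r>0$, write
$\mathsf D^2f(x)=f(x)-2f(x+r)+f(x+2r)$.

\begin{lem}\label{lem:curvature}
There is $r\in(0,\bar m/24)$ such that, for every $B'$, there are
$t_1\in(0,\frac12)$ and $p_0,\gamma_0>0$ with the following property. Let
$\delta\le t_1^2$, $\sum_jw(J_j)\le B'$ and $\bar x\in[0,r]$, and let the $y_j$
be independent copies of $m$. With probability at least $p_0$,
\begin{equation}\label{eq:active}
|y_j|>3r\ \text{ whenever } |t_j|\ge t_1,\qquad
\Bigl|\mathsf D^2\Bigl[\atanh-\sum_jf_{J_j}(\cdot,y_j)\Bigr](\bar x)\Bigr|
\ge\gamma_0 .
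\end{equation}
\end{lem}

\begin{proof}
We have $Q(t,0,y)=(3+2t^2+3t^4)y^2-(1-t^2)^2$. For each $t\in[-1,1]$, one of the
points $y_*\in\{\bar m/4,3\bar m/4\}$ therefore has
$|Q(t,0,y_*)|\ge3\bar m^2/4$. By uniform continuity there is $r<\bar m/24$,
independent of $t$, such that $|Q|\ge\bar m^2/2$ for $0\le x\le3r$ and
$|y-y_*|\le3r$. This interval of values of $y$ lies in $(3r,\bar m)$.

The Taylor series of $\atanh$ gives $\mathsf D^2\atanh(\bar x)\ge2r^3$. If all
the $|t_j|$ are below $t_1$, the sum over $j$ contributes $O(r^2B't_1)$. This is
at most $r^3$ for small $t_1$, and then~\eqref{eq:active} holds surely.

Otherwise, single out an index $j$ with $|t_j|\ge t_1$. There are at most
$B'/t_1^2$ such indices, so with probability bounded below all the other ones
satisfy the first condition. Condition on all the variables except $y_j$. We
have $f_{J_j}=V(J_j;\cdot,\cdot)$ and $\Delta\le17$. By~\eqref{eq:deriv}, the
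second difference in~\eqref{eq:active} is monotone in $y_j$ on
$|y_j-y_*|\le3r$, with slope $\gtrsim t_1^3r^2$ in modulus. For small
$\gamma_0$, its modulus exceeds $\gamma_0$ on at least half of that interval.
The density of $m$ is bounded below there, which completes the proof.
\end{proof}

\subsection{A uniform lower bound on the residual}

\begin{prop}\label{prop:residual}
For every $B>0$ there are $\kappa,K>0$ such that, if
$K\sqrt{N\log N}\le C\le\kappa N$, there is an event $\mathcal E$ of probability
$1-o(1)$ with the following property. For every deterministic $N\times C$ matrix
$Z_0$ with $\|Z_0\|_F\le N^2$,
\[
\P\Bigl(\mathcal E\cap\Bigl\{\exists(J,h):\ \sum_{i<j}t_{ij}^2\le BN,\
\|\Res(J,h)-Z_0\|_F\le\kappa C\Bigr\}\Bigr)\le e^{-\kappa C^2}.
\]
\end{prop}

\begin{proof}
We shall choose a large integer $k$, then $\delta$, then $\kappa$, and finally
$K$. Implicit constants, and positive constants denoted $\kappa'$, may depend on
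$B$ but not on these four parameters. Constants denoted $K_\delta$ may also
depend on $\delta$. We use Lemma~\ref{lem:curvature} with $B'=16B$.

\emph{Step 1: the event $\mathcal E$.}
The density of $m$ is bounded below on $[0,3r]$, so the entries of $M$ can be
generated independently as follows. With a fixed positive probability, the
entry is \emph{flagged} and equals $\bar x+rd$. Here $\bar x$ is uniform on
$[0,r]$, and the \emph{digit} $d$ is independent and uniform on $\{0,1,2\}$.
Otherwise the entry is drawn from the remaining part of its law.

Let $C_1=\lfloor C/2\rfloor$. Let $\mathcal D$ be the set of nonzero multiples
of $N^{-5}$ in $[-N,N]$. Consider a site $i$ and a list of distinct other sites
$j$, with couplings $J_j\in\mathcal D$ of total weight at most $16B$. Call a
column $b>C_1$ \emph{suitable} if $(i,b)$ is flagged and~\eqref{eq:active} holds
with its $\bar x$ and with $y_j=m_j^b$. Columns are suitable independently, with
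probability bounded below. There are at most $N^{K_\delta}$ choices of site and
list. By Chernoff's bound, w.h.p.\ each choice has at least $2p_1C$ suitable
columns, where $p_1>0$ depends only on $B$ and $h_{\max}$.

Let $\mathcal E$ be the event that this holds, that $\|M\|\lesssim\sqrt N$, and
that $|m_i^c\pm m_j^c|\ge N^{-5}$ for all $i\ne j$ and all $c$. It has
probability $1-o(1)$.

\emph{Step 2: reduction to a sparse skeleton.}
Suppose that $\mathcal E$ holds and that $(J,h)$ is as in the statement. We use
Maurey's sampling method~\cite{Pis}. Keep each edge independently with
probability $t^2/w(J)$, and replace $V$ by $f_J$ on the kept edges. This changes
the matrix $(\sum_jV(J_{ij};m_i^c,m_j^c))_{i,c}$ by a centered matrix $E$.

Only edges with $t^2<\delta$ are affected. The matrix $V_e$ contributed by such
an edge has two nonzero rows, and $\|M^TV_e\|_F\lesssim Ct_e^2$. Averaging over
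the sampling,
\[
\E\|M^TE\|_F^2\lesssim\sum_e\frac{\delta}{t_e^2}\,C^2t_e^4\lesssim\delta C^2N .
\]
The expected total weight of the kept edges is at most $BN$. So some outcome has
total weight at most $3BN$ and $\|M^TE\|_F\lesssim\sqrt\delta\,C\sqrt N$.

Replace each kept coupling by the nearest point of $\mathcal D$. The result is a
\emph{skeleton}, meaning a graph with couplings in $\mathcal D$ and total weight
at most $4BN$. A skeleton has at most $4BN/\delta$ edges, so there are at most
$e^{K_\delta N\log N}$ of them. For $|J|\le N$, rounding changes $f_J$ by
$O(N^{-5})$. For $|J|>N$ and $J'=N\sgn J$, formula~\eqref{eq:deriv} gives
\[
V(J;x,y)=V(J';x,y)+(J-J')\sgn(y-x\sgn J)+O(e^{-N})
\quad\text{if } |x\pm y|\ge N^{-5}.
\]

From now on $J_{ij}$ denotes the couplings of the skeleton. Define
\[
g(x)_i=\atanh x_i-\sum_jf_{J_{ij}}(x_i,x_j),
\]
and apply $g$ to matrices column by column. For each edge with $|J_{ij}|=N$,
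consider the $N\times C$ matrix whose row $i$ is
$(\sgn(m_j^c-m_i^c\sgn J_{ij}))_c$, whose row $j$ is defined symmetrically, and
whose other rows vanish. Let $\mathcal V$ be the space spanned by these matrices
and by all the matrices $h\mathbf1^T$. Its dimension is at most $K_\delta N$.
With $t$ the symmetric matrix of the original model, we have obtained
\[
\Res=g(M)-tM-Z+E+E',\qquad Z\in\mathcal V,\quad\|E'\|_F\le1 .
\]
Every term other than $Z$ has Frobenius norm $O(N^3)$, so $\|Z\|_F\le N^4$.
Replace $Z$ by the nearest point of a $1$-net of this ball of $\mathcal V$. The
net depends only on $\mathcal V$ and has at most $e^{K_\delta N\log N}$ points.
Since $\Omega(tM)=0$, the matrix $G=g(M)-Z-Z_0$ satisfies
\begin{equation}\label{eq:small}
\|\Omega(G)\|_F\lesssim(\kappa+\sqrt\delta)\,C\sqrt N .
\end{equation}
It remains to bound the probability of~\eqref{eq:small} for one skeleton and one
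point of the net.

\emph{Step 3: conditioning.}
Fix a skeleton. At least $N/2$ sites have weighted degree at most $16B$.
Partition them into $k$ classes so as to minimize the total weight inside the
classes, as in~\cite{Lov}. Each site then has weight at most $16B/k$ towards its
own class, since otherwise it could be moved. Let $I$ be a largest class, so
that $|I|\ge N/2k$. We take $k>16B/t_1^2$, so that all the edges inside $I$ have
$|t|<t_1$.

For $i\in I$ and $b>C_1$, call $(i,b)$ \emph{active} if $b$ is suitable for $i$
and the list of its neighbors outside $I$. Call a column \emph{rich} if it has
at least $p_1|I|$ active entries. On $\mathcal E$ there are at least
$2p_1C|I|$ active entries, hence at least $p_1C$ rich columns.

Let $\mathcal H$ be the $\sigma$-field generated by everything except the digits
of the active entries. Activity does not depend on any digit in the rows of $I$.
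Given $\mathcal H$, the active digits are therefore independent and uniform. If
$(i,b)$ is active and $|J_{ij}|=N$, then $j\notin I$ and
$|m_j^b|>3r\ge m_i^b\ge0$. Hence $\mathcal V$ and its net are
$\mathcal H$-measurable.

\emph{Step 4: one rich column.}
Fix a point $Z$ of the net and a rich column $b$. Let $\mathcal A$ be its set of
active sites and $n=|\mathcal A|\gtrsim N/k$. Let $M'$ and $G'$ consist of the
first $C_1$ columns of $M$ and $G$. Both are $\mathcal H$-measurable. Up to an
$\mathcal H$-measurable vector, the first $C_1$ entries of column $b$ of
$\Omega(G)$ form the vector $M'^Tg(m^b)-G'^Tm^b$.

Let $\xi$ be the contribution to $g(m^b)$ of the edges inside $I$. Both
$g(m^b)-\xi$ and $m^b$ are sums of functions of a single active digit. Expand
these functions in the orthonormal centered basis
$\psi_1=\sqrt{3/2}\,(-1,0,1)$, $\psi_2=(1,-2,1)/\sqrt2$ on $\{0,1,2\}$. The
entries under consideration become
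\begin{equation}\label{eq:column}
X^b=x_0+A_1\psi_1(d)+A_2\psi_2(d)+M'^T(\xi-\E[\xi\mid\mathcal H]),
\end{equation}
where $d=(d_i)_{i\in\mathcal A}$ and $x_0,A_1,A_2$ are $\mathcal H$-measurable.

The term $G'^Tm^b$ is affine in the digits, so it does not contribute to $A_2$.
Thus $A_2=M'^T\Sigma$, where column $i$ of $\Sigma$ is the second difference of
$g(m^b)-\xi$ in $d_i$, divided by $\sqrt{18}$. The rows of $\Sigma$ indexed by
$\mathcal A$ form a diagonal matrix whose entries have modulus at least
$\gamma_0/\sqrt{18}$. Hence $\Sigma\Sigma^T\succeq(\gamma_0^2/18)\,\Pi$ for an
orthogonal projector $\Pi$ of rank $n$. This projector depends only on column
$b$. It is independent of $M'$ and does not depend on $Z$.

We claim that $A_2$ has $\ell=\lceil C/10\rceil$ singular values
$\gtrsim\sqrt n$, for all rich columns at once, outside an
$\mathcal H$-measurable event of probability at most $e^{-C^2}$. Take $\kappa$
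so small that $C\le n/2$. Given column $b$, reveal the columns $m^a$ of $M'$ one
at a time. By (P2), with conditional probability at least $1-e^{-\kappa'n}$, the
vector $\Pi m^a$ has squared length at most $2qn$ and squared distance at least
$qn/4$ from the span of its predecessors. At least $2\ell$ indices $a$ have both
properties, except with probability $2^Ce^{-\kappa'nC/4}$. The Gram matrix of
$2\ell$ such vectors has determinant at least $(qn/4)^{2\ell}$ and trace at most
$4qn\ell$. Its $\ell$ largest eigenvalues have product at most $(4qn)^\ell$, so
its $\ell$-th largest eigenvalue is at least $qn/64$. By interlacing, the same
holds for $M'^T\Pi M'$. A union bound over $b$ proves the claim when $\kappa$ is
small in terms of $k$.

Now condition on $\mathcal H$, assuming the claim and $\|M'\|\lesssim\sqrt N$.
The vector $\psi=(\psi_1(d),\psi_2(d))$ is centered and isotropic, and consists
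of independent bounded pairs. The singular value decomposition of
$A=(A_1,A_2)$ gives
\[
|x_0+A\psi|\gtrsim\sqrt n\,|x_1+\Pi'\psi|
\]
for a fixed vector $x_1$ and a fixed projector $\Pi'$ of rank $\ell$. Since
$\E|x_1+\Pi'\psi|^2\ge\ell$, (P2) shows that $|x_0+A\psi|\gtrsim\sqrt{NC/k}$
with probability at least $1-e^{-\kappa'C}$.

For the last term of~\eqref{eq:column}, let $v\in\R^N$. Changing $d_i$ changes
$\langle v,\xi\rangle$ by $O(\sum_jw(J_{ij})(|v_i|+|v_j|))$, where the sum is
over the neighbors of $i$ in $I$. By Schur's test, the squares of these bounds
sum to $O(|v|^2/k^2)$. The variance bound in (P3), applied with $v=m^a$, shows
that the last term has mean square length $O(NC/k^2)$. This length is a maximum
of linear forms with $|v|\le\|M'\|$, so (P3) applies to it with
$L\lesssim\sqrt N/k$. It is therefore $O(\sqrt{NC}/k)$ with probability at least
$1-e^{-C}$.

We now fix $k$ so large that $\sqrt{NC/k}$ dominates $\sqrt{NC}/k$ in these
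estimates. Then $|X^b|\gtrsim\sqrt{NC/k}$ with conditional probability at least
$1-e^{-\kappa'C}$.

\emph{Step 5: conclusion.}
Given $\mathcal H$, the vectors $X^b$ are independent. When there are at least
$p_1C$ rich columns, half of them satisfy the last bound, except with
probability $2^Ce^{-\kappa'p_1C^2/2}$. In that case
$\|\Omega(G)\|_F\gtrsim C\sqrt{N/k}$, which contradicts~\eqref{eq:small} once
$\delta$ and $\kappa$ are small. Summing over the net and over the skeletons
bounds the probability in the statement by
$\exp(K_\delta N\log N-\kappa'C^2)$. This is at most $e^{-\kappa C^2}$ for
$\kappa$ small and $K$ large.
\end{proof}

\subsection{Consequences for the capacity and the error}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}(ii)]
A model that encodes the mixture exactly has $\Res=0$. By
Lemma~\ref{lem:budget}, it has $\sum_{i<j}t_{ij}^2\le BN$ with
$B=32/(1-\bar m^2)^2$. Apply Proposition~\ref{prop:residual}, with $Z_0=0$, to
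the first $\lceil K\sqrt{N\log N}\rceil$ components.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}(i)]
Constants may now depend on $\Lambda$. The rows of $J$ have length at most
$\Lambda$, so Proposition~\ref{prop:residual} applies with $B=\Lambda^2$. We may
assume $C\le\kappa N$. Otherwise we keep $\lfloor\kappa N\rfloor$ components and
lose a constant factor.

By~\eqref{eq:tap} and Schur's test, $\Phi$ is $O(1)$-Lipschitz on $[-1,1]^N$.
Also $\Phi(0)=0$. With $x^c=\tanh\vartheta^c$, equation~\eqref{eq:fixed} gives
\begin{equation}\label{eq:resdiff}
\Res^c=\theta^c-\vartheta^c+\Phi(x^c)-\Phi(m^c).
\end{equation}
Hence w.h.p.\ $\kappa^2C^2\le\|\Res\|_F^2\lesssim NC\,D_2$, which is the first
bound.

For the second bound, beliefs close to $0$ or $1$ need separate treatment. Let
$\varepsilon$ be small, put $n_0=\varepsilon C^2/\log(e/\eta)$, and suppose that
$NC\,\DKL\le n_0$. Pinsker's inequality gives $\sum_c|x^c-m^c|^2\le2n_0$. Call
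$(i,c)$ \emph{saturated} if $|x_i^c|>(1+\bar m)/2$, and call a row saturated if
at least half of its entries are. The saturated entries and rows together cover
$O(n_0)$ entries.

Let $h'$ vanish on the saturated rows and equal $h$ elsewhere. On any other row,
$|h_i|\lesssim1+|\Phi(x^c)_i|$ for at least half of the components. Squaring and
averaging over $c$ gives $|h'|^2\lesssim N$, and so
$\|\Res(J,h')\|_F\lesssim\sqrt{NC}$. Outside the covered entries,
\eqref{eq:resdiff} shows that $\Res(J,h')$ has Frobenius norm $O(\sqrt{n_0})$.
This is at most $\kappa C/2$ for small $\varepsilon$.

Thus $\Res(J,h')$ is within $\kappa C/2$ of a matrix with $O(n_0)$ nonzero
entries and Frobenius norm $O(\sqrt{NC})$. The set of such matrices has a
deterministic $(\kappa C/2)$-net whose cardinality has logarithm
\[
O\bigl(n_0\log(eNC/n_0)+n_0\log(e/\eta)\bigr)
=O\bigl(\varepsilon\log(e/\varepsilon)\,C^2\bigr).
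\]
Apply Proposition~\ref{prop:residual} to each $Z_0$ in this net. For small
$\varepsilon$, the union bound tends to zero. So w.h.p.\ no model has
$NC\,\DKL\le n_0$.
\end{proof}

\section{Decoding near a Hebb rule}\label{sec:hebb}

Let $H=\Theta\Theta^T/(\nu N)$. The contraction argument below rests on the
inequality
\begin{equation}\label{eq:gamma}
\gamma=\frac1\nu\max\bigl\{\E[(1-m^2)\theta^2],\ \E[1-m^2]\,\E\theta^2\bigr\}<1 .
\end{equation}
For the first term, use $(1-\tanh^2\theta)\theta<\tanh\theta$ for $\theta>0$.
For the second, $\E[1-m^2]=\bar m/h_{\max}$, and concavity gives
$\tanh\theta>\theta\bar m/h_{\max}$ on $(0,h_{\max})$.

\begin{prop}\label{prop:decode}
There are $\varepsilon_0>0$ and $\lambda<1$ such that, for
$\sqrt N\le C\le\varepsilon_0^2N$, the following holds w.h.p. For every model
with $h=0$ and $\|J-H\|\le\varepsilon_0$, and every $c$, there is a fixed point
whose Jacobian has spectral radius at most $\lambda$ and whose local fields
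satisfy
\[
|\vartheta^c-\theta^c|\lesssim|\Res^c|\lesssim\sqrt C+\sqrt N\,\|J-H\| .
\]
If $s$ is drawn from $p^c$, then with probability at least $1-2e^{-C}$ the
iteration started from $u_{j\to i}=J_{ij}s_j$ converges to this fixed point.
After $n$ steps its local fields are within $O(\lambda^n\sqrt N)$ of
$\vartheta^c$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:random}(a), $\|H\|\lesssim1$, $|H_i|\lesssim\sqrt\eta$ and
\begin{equation}\label{eq:HM}
\|\Theta-HM\|=\bigl\|\Theta\bigl(\mathrm{Id}-\Theta^TM/(\nu N)\bigr)\bigr\|
\lesssim\sqrt C .
\end{equation}
Hence $|J_i|\lesssim\sqrt\eta+\|J-H\|\lesssim\varepsilon_0$. The bound on
$|\Res^c|$ follows from~\eqref{eq:tap} and~\eqref{eq:HM}.

Let $\gamma'=(1+\gamma)/2$. There is $\delta_0>0$ such that, for small
$\varepsilon_0$,
\begin{equation}\label{eq:hess}
\|\Theta^T\diag(1-\tanh^2\vartheta_i)\Theta\|\le\gamma'\nu N
\quad\text{whenever}\quad|\vartheta-\theta^c|\le\delta_0\sqrt N .
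\end{equation}
Indeed, at $\vartheta=\theta^c$ the norm is at most $\gamma\nu N+O(\sqrt{NC})$,
by Lemma~\ref{lem:random}(a) and~\eqref{eq:gamma}. The sites with
$|\vartheta_i-\theta_i^c|\le\sqrt{\delta_0}$ add $O(\sqrt{\delta_0}\,N)$. There
are at most $\delta_0N$ other sites, and by Lemma~\ref{lem:random}(b) they add
$O(C+\delta_0\log(e/\delta_0)N)$.

Let $\mathcal U$ be the convex set of messages such that
$|u_{j\to i}|\le|J_{ij}|$ and $|\vartheta(u)-\theta^c|\le\delta_0\sqrt N$. Note
that $\vartheta(\cdot)$ is linear, since $h=0$. For $u,u'\in\mathcal U$, put
$v=u-u'$ and $v^+=\mathcal B(u)-\mathcal B(u')$. Integrating the derivative
of~\eqref{eq:update} along the segment gives
\[
v^+_{j\to i}=\bigl(J_{ij}D_j+O(J_{ij}^2)\bigr)\bigl(\vartheta_j(v)-v_{i\to j}\bigr),
\]
where $D=\diag(D_j)$ is an average of diagonal matrices covered
by~\eqref{eq:hess}. Schur's test and the Cauchy--Schwarz inequality yield
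\begin{equation}\label{eq:step}
|v^+|+|\vartheta(v^+)-HD\vartheta(v)|
\lesssim\varepsilon_0\bigl(|v|+|\vartheta(v)|\bigr).
\end{equation}
If $\vartheta(v)=\Theta a+z$, then $HD\vartheta(v)=\Theta a^+$ with
$a^+=\Theta^TD(\Theta a+z)/(\nu N)$. By~\eqref{eq:hess},
$\sqrt N|a^+|\le\gamma'(\sqrt N|a|+K_3|z|)$ for a constant $K_3$. Define the norm
\[
\|v\|_*=|v|+\inf\bigl\{\sqrt N|a|+K_3|z|:\ \vartheta(v)=\Theta a+z\bigr\}.
\]
It is equivalent to $|v|+|\vartheta(v)|$, uniformly in $N$. By~\eqref{eq:step},
$\|v^+\|_*\le(\gamma'+O(\varepsilon_0))\|v\|_*$. So $\mathcal B$ contracts
distances in $\mathcal U$ by the factor $\lambda=(1+\gamma')/2$ when
$\varepsilon_0$ is small.

Let $u^0_{j\to i}=U(J_{ij};m_i^c,m_j^c)$. Then
$\vartheta(u^0)=\theta^c-\Res^c$ and
$u^0_{j\to i}=\atanh(t_{ij}\tanh(\theta_j^c-u^0_{i\to j}))$. Consequently
\[
(\mathcal B(u^0)-u^0)_{j\to i}=-\bigl(J_{ij}D'_j+O(J_{ij}^2)\bigr)\Res_j^c
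\]
with $D'_j\in[0,1]$, and
$\|\mathcal B(u^0)-u^0\|_*\lesssim|\Res^c|\lesssim\varepsilon_0\sqrt N$. Choose a
small constant $\delta_1$, and then $\varepsilon_0$ much smaller. The set of
messages with $|u_{j\to i}|\le|J_{ij}|$ and $\|u-u^0\|_*\le\delta_1\sqrt N$ is
then contained in $\mathcal U$ and mapped into itself. Banach's theorem gives a
fixed point within $O(|\Res^c|)$ of $u^0$, which attracts this set at rate
$\lambda$. The fixed point is interior to $\mathcal U$, so its Jacobian has
spectral radius at most $\lambda$.

Finally, let $u_{j\to i}=J_{ij}s_j$. By (P2),
$|\Theta^T(s-m^c)|\lesssim\sqrt{NC}$ with probability at least $1-2e^{-C}$. In
that case $|J(s-m^c)|\lesssim\varepsilon_0\sqrt N$, and~\eqref{eq:tap} gives the
same bound for $|\vartheta(u-u^0)|$. Also
$|u-u^0|\le2\|J\|_F\lesssim\varepsilon_0\sqrt N$. So $u$ belongs to the
attracted set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}(ii)]
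The model~\eqref{eq:hebb} has $\|J-H\|=\max_iH_{ii}\lesssim\eta$.
Proposition~\ref{prop:decode} gives $|\vartheta^c-\theta^c|^2\lesssim C$ for
every $c$, together with stability and convergence.
\end{proof}

\section{Exact learning through the reaction term}\label{sec:exact}

We now prove Theorem~\ref{thm:capacity}(i). By adding independent components, we
may assume that $C=\lfloor\kappa_1\sqrt{N\log N}\rfloor$. In view of
Proposition~\ref{prop:decode}, it suffices to find $J$ with
$\|J-H\|\le\varepsilon_0$ and $\Res(J,0)=0$.

For an $N\times N$ matrix $W$, put $\Gamma(W)=M\circ(WY)$. Then
$\|\Gamma(W)\|_F\lesssim\sqrt N\|W\|_F$. By~\eqref{eq:tap}, the equation
$\Res(J,0)=0$ reads
\begin{equation}\label{eq:target}
JM=\Psi(J),\qquad
\Psi(J)=\Theta+(1-q)\diag(|J_i|^2)M-\Gamma(J\circ J)-E(J),
\end{equation}
where $E$ is continuous and $|E(J)_i^c|\lesssim\sum_j|J_{ij}|^3$. We first
choose the squares of the couplings, so as to cancel $\Omega(\Psi)$. Their signs
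are then chosen to keep the operator norm small. A \emph{weight matrix} is a
symmetric matrix with nonnegative entries and zero diagonal.

\subsection{Cancelling most of the obstruction}

\begin{lem}\label{lem:coarse}
For each $\varepsilon\in(0,1)$, if $\kappa_1$ is small enough, there is w.h.p.\
a weight matrix $W^0$ with row sums at most $2\varepsilon$ and entries at most
$N^{-0.9}$ such that
\[
\|\Omega(\Theta)-\Omega(\Gamma(W^0))\|_F\lesssim N^{0.8},\qquad
\|\Gamma(W^0)\|=o(\sqrt N).
\]
\end{lem}

\begin{proof}
Split the sites into two halves. The matrix $\Omega(\Theta)$ is the sum of their
two contributions, and we cancel each with weights supported on the other half.
Condition on one half, and let $A$ be its contribution. It is antisymmetric, and
by (P1) we may assume $\|A\|\lesssim\sqrt{NC}$. In the other half, take disjoint
sets $I_1,I_2$ of size $n=\lfloor N/5\rfloor$.

Let $T$ be the strictly upper triangular part of
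$A/(\varepsilon n\sigma^2q^2)$. Then
\[
\|T\|_F^2\lesssim\kappa_1^2\varepsilon^{-2}\log N,\qquad\|T\|=\tO(N^{-1/4}).
\]
For the second bound, split the triangle dyadically into $O(\log C)$ families of
blocks, the blocks of each family having disjoint rows and columns.

Let $x$ and $y$ be independent vectors distributed as $M_i$ and $Y_j$. Put
$\ell_b(x)=\sum_{a<b}T_{ab}x_a$. Fix a small absolute constant $\delta$. Let
$\tilde\ell_b=\ell_b$ if $\max_{a\le b}|\ell_a|\le1$ and
$\sum_{a\le b}\ell_a^2\le\delta\log N$, and let $\tilde\ell_b=0$ otherwise. Then
$\tilde\ell_b$ depends only on $x_1,\dots,x_{b-1}$, and
$\sum_b\tilde\ell_b^2\le\delta\log N$. For small $\kappa_1$ we have
$\E|\ell|^2\le\frac14\delta\log N$. Applying (P2) to $|\ell|$ and to each
$|\ell_b|$ gives $\P(\tilde\ell\ne\ell)\le\exp(-N^{0.4})$. So w.h.p.\
$\tilde\ell(M_i)=\ell(M_i)$ for all $i\in I_1$.

Consider the Riesz product
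\[
\pi(x,y)=\prod_{b=1}^C\bigl(1+\tilde\ell_b(x)\,x_by_b\bigr)\ge0 .
\]
Integrating the coordinates from last to first, and using the symmetry of the
law of $x_b$, gives
\begin{equation}\label{eq:riesz}
\E_x\pi=\E_y\pi=1,\qquad
\E_y[\pi y_b]=\sigma^2\tilde\ell_b(x)x_b,\qquad
\E_x[\pi\,(x_b^2-q)]=0 .
\end{equation}
A centered variable $X$ with $|X|\le a\le1$ satisfies
$\E(1+X)^{40}\le\exp(2^{40}a^2)$. The same successive integration shows that
$\pi^{40}\exp(-2^{40}\sum_b\tilde\ell_b^2)$ has mean at most $1$ in either
variable. For small $\delta$, both $\E_x\pi^{40}$ and $\E_y\pi^{40}$ are thus at
most $N^{0.1}$.

Set $W_{ij}=W_{ji}=\varepsilon\pi(M_i,Y_j)/n$ for $i\in I_1$ and $j\in I_2$, and
let the other entries vanish. By Markov's inequality, w.h.p.\ all these values
of $\pi$ are at most $N^{0.06}$, which gives the bound on the entries. Given
$M_i$, the sum of row $i$ is $\varepsilon$ times an average of $n$ independent
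variables of mean $1$. A fourth moment bound shows that it exceeds
$2\varepsilon$ with probability $O(N^{-1.9})$.

Let $z(x)=(x_b^2\ell_b(x))_b$. Let $Z$ have rows $z(M_i)$ for $i\in I_1$, and
zero rows elsewhere. By~\eqref{eq:riesz}, the mean of row $i$ of $\Gamma(W)$
given $M_i$ is $\varepsilon\sigma^2Z_i$, provided that
$\tilde\ell(M_i)=\ell(M_i)$ when $i\in I_1$. The conditional variances of the
entries of a row sum to $O(CN^{0.01}/n)$. Hence w.h.p.
\begin{equation}\label{eq:GammaZ}
\|\Gamma(W)-\varepsilon\sigma^2Z\|_F\le N^{0.3}.
\end{equation}
Next, $\E[x_az_b]=q^2T_{ab}$ for all $a,b$. Therefore $\E M^TZ=nq^2T$ and
\[
\E\|M^TZ-nq^2T\|_F^2\le nC\,\E|\ell|^2=\tO(N^{1.5}).
\]
Since $\varepsilon\sigma^2nq^2(T-T^T)=A$, this and~\eqref{eq:GammaZ} give
$\|\Omega(\Gamma(W))-A\|_F\lesssim N^{0.8}$ w.h.p.

Finally, for a unit vector $v$,
\[
\langle v,z\rangle=q\langle Tv,x\rangle+\sum_bv_b(x_b^2-q)\ell_b .
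\]
The last sum consists of martingale differences, so
$\E\langle v,z\rangle^2\lesssim\|T\|^2$. Hence $\|\E Z^TZ\|=\tO(\sqrt N)$.
Moreover $\E\|Z^TZ-\E Z^TZ\|_F^2\le n\,\E|\ell|^4=\tO(N)$. Thus
$\|Z\|=o(\sqrt N)$ w.h.p., and by~\eqref{eq:GammaZ} the same holds for
$\Gamma(W)$. Take for $W^0$ the sum of the matrices built on the two halves.
\end{proof}

\subsection{Adjustable weights}

Let $\mathcal K$ be the Frobenius unit ball in the space of antisymmetric
$C\times C$ matrices.

\begin{lem}\label{lem:fine}
W.h.p.\ there are weight matrices $W^1(R)$, $R\in\mathcal K$, whose entries are
at most $2N^{-1.05}$ and are $1$-Lipschitz in $R$, such that
\[
\langle R,\Omega(\Gamma(W^1(R)))\rangle\ge N^{0.9}
\quad\text{whenever }\|R\|_F=1 .
\]
\end{lem}

\begin{proof}
Put $\Xi=M\circ(MR)$ and $z=\Xi Y^T+Y\Xi^T$. For a weight matrix $W$,
\[
\langle R,\Omega(\Gamma(W))\rangle=2\langle\Xi,WY\rangle
=\sum_{i\ne j}W_{ij}z_{ij}.
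\]
Let $\varphi$ be the projection of $\R$ onto $[-1,1]$, and set
$W^1(R)_{ij}=N^{-1.05}(1+\varphi(z_{ij}))$ for $i\ne j$. The Lipschitz bound
holds because $z$ is linear in $R$ and $|z_{ij}|\le2C\|R\|_F$.

Suppose that $\|R\|_F=1$. Column $b$ of $\Xi$ is
$\sum_{a\ne b}R_{ab}\,m^a\circ m^b$. Lemma~\ref{lem:random}(a) gives
$\|\Xi\|_F^2=(q^2+o(1))N$ and $\|Y^T\Xi\|_F=o(N)$, uniformly in $R$. Hence
\[
\|z\|_F^2=2\tr(\Xi^T\Xi\,Y^TY)+2\tr\bigl((Y^T\Xi)^2\bigr)\gtrsim N^2 .
\]
By Lemma~\ref{lem:random}(c) and Minkowski's inequality,
\[
\sum_{i,j}z_{ij}^4\le\tO(N)\sum_i|\Xi_i|^4
\le\tO(N)\Bigl(\sum_b\|MR^b\|_4^2\Bigr)^2=\tO(N^2).
\]
In particular $\sum_iz_{ii}^2=\tO(N^{1.5})$ and $\sum_i|z_{ii}|=\tO(N^{1.25})$.
For $\tau\ge1$ and real $a$ we have $a\varphi(a)\ge a^2/\tau-a^4/\tau^3$. Taking
for $\tau$ a large power of $\log N$ gives
$\sum_{i\ne j}z_{ij}\varphi(z_{ij})\gtrsim N^2/\tau$.

It remains to bound the contribution of the constant $1$ in $W^1$. By Markov's
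inequality, $|Y^T\mathbf1|=\tO(N^{0.75})$ w.h.p. Also
$|\Xi^T\mathbf1|\lesssim N$. So $|\sum_{i\ne j}z_{ij}|=\tO(N^{1.75})$, which is
negligible.
\end{proof}

Choose independent random signs $\epsilon_{ij}=\epsilon_{ji}$ and put
\[
S(R)_{ij}=\epsilon_{ij}\sqrt{W^0_{ij}+W^1(R)_{ij}} .
\]
The entries of $S(R)$ are $O(N^{-0.45})$. We claim that the signs can be fixed
so that
\begin{equation}\label{eq:signs}
\|S(R)\|\le5\sqrt\varepsilon\qquad\text{for all }R\in\mathcal K .
\end{equation}
By (P4), the matrix $S^0=(\epsilon_{ij}(W^0_{ij})^{1/2})$ has norm at most
$3\sqrt{2\varepsilon}+o(1)$ with probability $1-o(1)$. For fixed $R$, the
entries of $S(R)-S^0$ are centered, independent up to symmetry, and
$O(N^{-0.525})$. Hoeffding's inequality and a $\frac14$-net of the sphere give
\[
\P(\|S(R)-S^0\|>N^{-0.01})\le2\cdot9^N\exp(-\kappa'N^{1.03})
\]
for a constant $\kappa'>0$. An $N^{-4}$-net of $\mathcal K$ has
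$\exp(\tO(N))$ points, and $\|S(R)-S(R')\|\le N\|R-R'\|_F^{1/2}$. A union bound
proves~\eqref{eq:signs}.

\subsection{Solving the equations}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}(i)]
We shall choose a constant $K_4\ge1$, then $\varepsilon\le K_4^{-2}$, and then
$\kappa_1$ by Lemma~\ref{lem:coarse}. Implicit constants do not depend on $K_4$
or $\varepsilon$. Let $\mathcal Z$ be the set of $N\times C$ matrices with
$\|Z\|\le K_4\sqrt{\varepsilon N}$.

\emph{A family of models.}
Put $M^+=(M^TM)^{-1}M^T$, $P=MM^+$ and $P^\perp=\mathrm{Id}-P$. By
Lemma~\ref{lem:random}(a), $\|(M^TM)^{-1}\|\lesssim1/N$ and
$P_{ii}\lesssim\eta$. For $Z\in\mathcal Z$, let
\[
Z'=(\mathrm{Id}-P/2)Z,\qquad L^0=Z'M^++(Z'M^+)^T .
\]
This is a symmetric version of the pseudo-inverse rule~\cite{PGD,KS}. It
satisfies
\begin{equation}\label{eq:L0}
L^0M=Z-\tfrac12(M^+)^T\Omega(Z).
\end{equation}
The absolute row sums of $P^\perp\circ P^\perp-\mathrm{Id}$ are at most
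$3\max_iP_{ii}=o(1)$. So there is a unique $\zeta\in\R^N$ such that
\[
L=H+L^0-P^\perp\diag(\zeta)P^\perp
\]
has zero diagonal. It depends continuously on $Z$, and
$\|\zeta\|_\infty\lesssim\max_i|H_{ii}+L^0_{ii}|=\tO(N^{-1/4})$. For
$(Z,R)\in\mathcal Z\times\mathcal K$, define $J=S(R)+L$.
By~\eqref{eq:signs},
\begin{equation}\label{eq:JH}
\|J-H\|\lesssim K_4\sqrt\varepsilon,\qquad|J_i|^2\lesssim K_4^2\varepsilon .
\end{equation}

\emph{The matrix $L$ has a negligible reaction.}
We claim that
\begin{equation}\label{eq:L}
\max_i|L_i|\lesssim1,\qquad\|L\|_F^2=\tO(N^{1/2}),\qquad
\sum_{i,j}L_{ij}^4=\tO(N^{-1/2}).
\end{equation}
The first bound holds because $\|L\|\lesssim1$. The matrices $H$ and $L^0$ have
bounded norm and rank at most $2C$, so their squared Frobenius norms are $O(C)$.
The entries of $H$ are $O(\eta)$, so $\sum H_{ij}^4\lesssim\eta^2C$. By
Lemma~\ref{lem:random}(c),
\[
\sum_{i,j}(Z'M^+)_{ij}^4=\sum_i\|M(M^TM)^{-1}Z'_i\|_4^4
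\le\tO(N^{-3})\,\|Z'\|^2\|Z'\|_F^2=\tO(N^{-1/2}).
\]
Off the diagonal, $P^\perp\diag(\zeta)P^\perp$ agrees with
$P\diag(\zeta)P-P\diag(\zeta)-\diag(\zeta)P$. This matrix has Frobenius norm
$\tO(1)$ and entries $\tO(N^{-3/4})$. This proves~\eqref{eq:L}.

Now $J\circ J=W^0+W^1(R)+2S\circ L+L\circ L$. By~\eqref{eq:L}, the last two
terms have Frobenius norm $\tO(N^{-0.2})$. For the cubic remainder, we have
$\sum_j|S_{ij}|^3\lesssim N^{-0.45}$ and
\[
\sum_i\Bigl(\sum_j|L_{ij}|^3\Bigr)^2\le\max_i|L_i|^2\sum_{i,j}L_{ij}^4 .
\]
Hence $\|E(J)\|_F=\tO(N^{0.3})$. The matrix $Z^+=\Psi(J)-(H+S)M$ is therefore
\begin{align}
Z^+={}&(\Theta-HM)-SM+(1-q)\diag(|J_i|^2)M\nonumber\\
&-\Gamma(W^0)-\Gamma(W^1(R))+E'',\qquad\|E''\|_F=\tO(N^{0.3}),\label{eq:Zplus}
\end{align}
uniformly on $\mathcal Z\times\mathcal K$.

\emph{The fixed point.}
We have $\|\Gamma(W^1(R))\|_F\lesssim N^{0.45}$. Together with \eqref{eq:HM},
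\eqref{eq:signs}, \eqref{eq:JH} and Lemma~\ref{lem:coarse}, this gives
\[
\|Z^+\|\le K_5\bigl(\sqrt\varepsilon+K_4^2\varepsilon+o(1)\bigr)\sqrt N
\]
for a constant $K_5\ge1$. Take $K_4=3K_5$. Then take $\varepsilon$ so small that
$Z^+\in\mathcal Z$ and that~\eqref{eq:JH} implies $\|J-H\|\le\varepsilon_0$.

In~\eqref{eq:Zplus}, $\Omega$ annihilates every term that is a symmetric matrix
times $M$. Lemma~\ref{lem:coarse} therefore gives
\[
\|\Omega(Z^+)+\Omega(\Gamma(W^1(R)))\|_F=\tO(N^{0.8}).
\]
By Lemma~\ref{lem:fine}, $\langle R,\Omega(Z^+)\rangle<0$ whenever $\|R\|_F=1$.

Let $R^+$ be the Euclidean projection of $R+\Omega(Z^+)$ onto $\mathcal K$. The
map $(Z,R)\mapsto(Z^+,R^+)$ is continuous and sends the compact convex set
$\mathcal Z\times\mathcal K$ into itself. By Brouwer's theorem it has a fixed
point. If $\Omega(Z^+)$ were nonzero there, we would have $\|R\|_F=1$ and
$\Omega(Z^+)$ would be a positive multiple of $R$, which we have just excluded.
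Hence $\Omega(Z)=0$. By~\eqref{eq:L0} and $P^\perp M=0$,
\[
JM=(H+S)M+Z=\Psi(J).
\]
This is~\eqref{eq:target}, so $\Res(J,0)=0$. Proposition~\ref{prop:decode} now
gives stable fixed points with $\vartheta^c=\theta^c$ for every $c$, and the
convergence from samples.
\end{proof}

\section{Relation to other approaches and perspectives}\label{sec:comparison}

The classical linear capacities~\cite{AGS,Gar,KS} concern binary patterns, for
which only the signs of the local fields are prescribed. The obstruction of
Section~\ref{sec:obstruction} also vanishes when the magnetizations take just
two opposite values, since $\Theta$ is then proportional to $M$. This is the
case for which~\cite{FLA} draws the Hopfield phase diagram, and it explains why
that analogy does not reveal the threshold found here. For continuous
probabilities, the mean field analysis of~\cite{FLA} predicts a positive error
for the rule based on pair correlations. By Theorem~\ref{thm:error}, using
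log-odds reduces the error to $O(C/N)$ at small load. Among couplings of bounded
norm, this order is optimal for $D_2$, and optimal up to a factor $\log(eN/C)$
for $\DKL$, once $C\ge K_2\sqrt{N\log N}$.

Real-valued patterns have been stored in neural networks by adding hidden
units~\cite{AA} or by giving up symmetry. Cohen and Lengyel~\cite{CL} obtain
linear capacity with unconstrained weights, and observe that the pseudo-inverse
solution is not symmetric when the activation is nonlinear. A Markov random
field has symmetric couplings by definition, and Theorem~\ref{thm:capacity}
measures the cost of this constraint. It also separates \lbp\ from naive mean
field, which cannot encode three components exactly.

The results of~\cite{PAM,HG} concern a single set of singleton and pair
marginals that \lbp\ cannot reproduce. Here each component alone is trivial to
encode, and the difficulty comes from their coexistence. Watanabe~\cite{Wat}
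determines the generic number of complex fixed points on a given graph. Our
question is how many fixed points can be placed at prescribed positions and be
stable.

Several questions remain. We do not determine the constant in front of
$\sqrt{N\log N}$. The upper bound covers any notion of stability that implies
$\sum t_{ij}^2=O(N)$, but Lemma~\ref{lem:budget} does not apply to damped or
sequential updates. The exact construction uses the complete graph, the true
components and Brouwer's theorem. A version that runs in polynomial time on a
pruned graph would be needed for real time applications, as would an analysis
with observed variables held fixed during the iteration. Finally, the identity
$\Omega(JM)=0$ is specific to quadratic energies. This suggests that factors on
three variables may escape the threshold, which we have not proved.

\end{document}
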